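\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[authoryear,round]{natbib}

\newcommand{\Ex}{\textnormal{\textsf{E}}}
\newcommand{\No}{\textnormal{\textsf{N}}}
\newcommand{\Tr}{\textnormal{\textsf{T}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\da}{\dot{a}}
\newcommand{\fra}{\mathfrak{a}}
\newcommand{\htheta}{\hat{\theta}_n}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\pto}{\stackrel{p}{\rightarrow}}
\newcommand{\dto}{\stackrel{d}{\rightarrow}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathcal{I}}

\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{A short proof of the limit theory for two-step estimation under adaptive learning}
\author{Claude}
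\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mayer (2023) established consistency and asymptotic normality of a two-step least-squares estimator in a regression with adaptive learning and unknown gain. This note gives an elementary proof for both steps. The learning recursion factors exactly in the gain, and one telescoping identity yields all limiting constants. The argument needs only second moments and covers gains above $1/2$ rather than above $1$.
\end{abstract}

\section{Introduction}

Let an outcome $y_t$ and a forecast $a_t$ be generated by
\begin{equation}\label{eq:model}
y_t=\delta_0+\beta_0a_{t-1}+\eps_t,\qquad
a_t=a_{t-1}+\frac{\theta_0}{t}(y_t-a_{t-1}),\qquad t\ge1,
\end{equation}
from an initial value $a_0=\fra_0$. The forecast is observed only with noise. One therefore estimates the gain $\theta_0$ by nonlinear least squares, reconstructs the forecasts, and regresses $y_t$ on them to estimate $\lambda_0\coloneqq(\delta_0,\beta_0)^\Tr$. Because $a_t$ settles at $\alpha_0\coloneqq\delta_0/(1-\beta_0)$, the information about $\theta_0$ and $\beta_0$ in $n$ observations grows only like $\log n$.

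For a known gain, the regression was analysed by \citet{CM18,CM19} and \citet{may22}. The limit theory with an estimated gain is due to \citet[Propositions 1--3]{may23}, whose proof is the only one I know; \citet{MM26} study a related cohort panel model. That proof writes the forecast as a weighted sum of the data and expands the weights and their derivatives in gamma and polygamma functions. It then evaluates nine limits of single and double sums and bounds variances by fourth-moment calculations. Uniformity in the gain comes from nets that grow with $n$ and a maximal inequality of \citet{wang21}, after which the criteria of \citet{jenn69} and \citet{chawa15} are checked. Other general theorems for nonlinear regression, such as those of \citet{lai94} and \citet{jac10}, also leave the analysis of the regressor to the user. The recent formulation in \citet[Lemma 4.5]{wang26} requires a polynomial rate of convergence.

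This note proves the three propositions of \citet{may23} without computing any weights. There are three steps. First, the difference between the forecasts with gains $\theta$ and $\theta_0$ is exactly $\theta-\theta_0$ times the solution of another recursion of the same kind. This exposes the quadratic structure of the criterion on the whole parameter space. Second, summing the product rule for two such recursions gives a linear equation among their sample moments. Three of these equations form a triangular system that determines every constant. Third, the bound $\sup|F|\le|F(\theta_0)|+\int|\dot F|$, applied to entire normalized sums, gives all the uniformity that is needed. Beyond elementary probability, the proof uses only the martingale central limit theorem and Azuma's inequality.

The individual devices are classical. The factorization is a form of the resolvent identity, and splitting the criterion into a square and a martingale is standard \citep{wu81}. The moment recursion is of the type introduced by \citet{chung54}. Logarithmic laws for the squared errors of stochastic approximation go back to \citet{LR79}, and the triangular system is the Lyapunov equation that appears in the quadratic strong law of \citet{pel98}. Bounding a supremum by an integrated derivative is taken from \citet{lai94}; \citet{may23} uses it too, for one date at a time. The truncation behind the Lindeberg condition follows \citet[Section 23]{bil68}. Section 2 states the results, and the appendices contain the complete proofs.

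\section{Asymptotic Analysis}

\subsection{Nonlinear Least-Squares Estimation of $\theta_0$}

The data are $y_t$ and $z_t=a_{t-1}+u_t$ for $t=1,\dots,n$. Fix a starting value $\fra$, which may be any constant or any square-integrable function of $\fra_0$. For $\theta\in\Theta\coloneqq[\underline\theta,\bar\theta]$, put
\begin{equation}\label{eq:filter}
a_t(\theta)\coloneqq a_{t-1}(\theta)+\frac{\theta}{t}(y_t-a_{t-1}(\theta)),\qquad a_0(\theta)\coloneqq\fra .
\end{equation}
Thus $a_t(\theta_0)=a_t$ when $\fra=\fra_0$. The estimator $\htheta$ is any measurable minimizer over $\Theta$ of
\[
Q_n(\theta)\coloneqq\sum_{t=1}^n(z_t-a_{t-1}(\theta))^2 .
\]
Dots denote derivatives with respect to $\theta$.

\subsubsection{Weak Consistency}

Let $\F_t\coloneqq\sigma(\fra_0,\eps_1,\dots,\eps_t)$ and $\I_t\coloneqq\sigma(a_0,\dots,a_t,u_1,\dots,u_t)$.

\begin{assumption}\label{ass:A}
$1/2<\underline\theta<\theta_0<\bar\theta<\infty$ and $c\coloneqq\theta_0(1-\beta_0)>1/2$.
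\end{assumption}

\begin{assumption}\label{ass:B} For finite constants $\sigma_\eps^2>0$ and $\sigma_u^2$:
\begin{enumerate}
\item[\textnormal{($a$)}] the $\eps_t$ are identically distributed, $\Ex[\eps_t\mid\F_{t-1}]=0$, and $\Ex[\eps_t^2\mid\F_{t-1}]=\sigma_\eps^2$;
\item[\textnormal{($b$)}] the $u_t$ are identically distributed, $\Ex[u_t\mid\I_{t-1}]=0$, and $\Ex[u_t^2\mid\I_{t-1}]=\sigma_u^2$;
\item[\textnormal{($c$)}] $\fra_0$ is square integrable and independent of $\{(\eps_t,u_t)\}_{t\ge1}$.
\end{enumerate}
\end{assumption}

\begin{remark}\normalfont
These conditions are implied by those of \citet{may23}, who also requires $\underline\theta>1$, stationarity, and conditions on fourth moments. In particular, recursive least-squares learning ($\theta_0=1$) is now covered.
\end{remark}

Write $D_n(\theta)\coloneqq Q_n(\theta)-Q_n(\theta_0)$ and
\begin{equation}\label{eq:d}
\sigma_a^2\coloneqq\frac{\theta_0^2\sigma_\eps^2}{2c-1},\qquad
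d(\theta)\coloneqq\frac{\sigma_a^2}{\theta_0^2}\,\frac{(2c-1)\theta-(c-1)}{(2\theta-1)(c+\theta-1)} .
\end{equation}
The last numerator equals $(2c-1)(\theta-1/2)+1/2$, so $d$ is smooth and strictly positive on $\Theta$.

\begin{proposition}\label{prop:1} Under Assumptions \ref{ass:A} and \ref{ass:B}:
\begin{enumerate}
\item[\textnormal{a)}] $D_n(\theta)/\log n\pto(\theta-\theta_0)^2d(\theta)$ uniformly on $\Theta$, and the limit is continuous with unique minimizer $\theta_0$;
\item[\textnormal{b)}] $|D_n(\theta_1)-D_n(\theta_2)|\le L_n|\theta_1-\theta_2|$ for all $\theta_1,\theta_2\in\Theta$, where $L_n=O_p(\log n)$;
\item[\textnormal{c)}] $\htheta-\theta_0=O_p(1/\sqrt{\log n})$; in particular, $\htheta\pto\theta_0$.
\end{enumerate}
\end{proposition}

\subsubsection{Limiting Normality}

With the rate already in hand, the first-order condition gives the limit law. Let $\sigma_{\da}^2\coloneqq d(\theta_0)$ and\footnote{\citet{may23} prints $\da_t$ for $\da_{t-1}$ in $Z_n$. The lag is the one produced by differentiating $Q_n$, and it matters when $u_t$ and $\eps_t$ are correlated.}
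\[
Z_n\coloneqq\sqrt{\log n}\;\frac{\sum_{t=1}^n\da_{t-1}(\theta_0)u_t}{\sum_{t=1}^n\da_{t-1}^2(\theta_0)} .
\]

\begin{proposition}\label{prop:2} Under Assumptions \ref{ass:A} and \ref{ass:B},
\[
\sqrt{\log n}\,(\htheta-\theta_0)=Z_n+o_p(1)\qquad\text{and}\qquad Z_n\dto\No(0,\sigma_u^2/\sigma_{\da}^2).
\]
\end{proposition}

\subsection{Two-Step Estimation of $\lambda_0$}

Let $\hat\lambda_n=(\hat\delta_n,\hat\beta_n)^\Tr$ be the coefficient vector in the least-squares regression of $y_t$ on $(1,a_{t-1}(\htheta))$, $t=1,\dots,n$. The main result is the following.

\begin{proposition}\label{prop:3} Let Assumptions \ref{ass:A} and \ref{ass:B} hold, and let the sequences $\{u_t\}$ and $\{\eps_t\}$ be independent. Then
\[
\sqrt{\log n}\,(\hat\lambda_n-\lambda_0)\dto\No\big(0,(1+B)V_0\big),\qquad
V_0\coloneqq\frac{2c-1}{\theta_0^2}\begin{bmatrix}\alpha_0^2&-\alpha_0\\-\alpha_0&1\end{bmatrix},
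\]
where
\[
B\coloneqq\frac{\beta_0^2(2\theta_0-1)(c-1)^2}{(c+\theta_0-1)\big((2c-1)\theta_0-(c-1)\big)}\,\frac{\sigma_u^2}{\sigma_\eps^2}.
\]
\end{proposition}

\begin{remark}\normalfont
Substituting $c=\theta_0(1-\beta_0)$ turns $d(\theta)$ and $B$ into the quantities $d(\theta,\theta_0)$ and $B(\theta_0,\beta_0)$ of \citet{may23}. The first step enters the expansion \eqref{eq:slope} below only through $\beta_0\sigma_{a\da}Z_n$, where $\sigma_{a\da}$ is a multiple of $c-1$. This recovers Mayer's observation that estimating the gain is asymptotically costless if $\beta_0=0$ or $c=1$.
\end{remark}

\section{Conclusion}

The limit theory of both estimation steps follows directly from the one-step learning recursion. The only stability conditions needed are $c>1/2$ and $\underline\theta>1/2$, and the limiting variances come from three linear equations.

\appendix
\numberwithin{equation}{section}

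\section{Preliminaries}

\noindent\textbf{Notation.} Throughout, $n\ge2$, $\ell\coloneqq\log n$, and $\ip pq\coloneqq\sum_{t=1}^np_tq_t$. Suprema and infima without a range are over $\Theta$. The letter $C$ stands for constants that do not depend on $t$, $n$ or $\theta$. Since \eqref{eq:model} can be solved for $\eps_t$ in terms of $a_{t-1}$ and $a_t$, one has $\I_t=\F_t\vee\sigma(u_1,\dots,u_t)$.

\medskip\noindent\textbf{Three recursions.} Put $x_t\coloneqq a_{t-1}-\alpha_0$, and let $\rho_t\coloneqq a_{t-1}-a_{t-1}(\theta_0)$ be the error due to the starting value. By \eqref{eq:model} and \eqref{eq:filter},
\begin{equation}\label{eq:x}
x_{t+1}=x_t+\frac{\theta_0\eps_t-cx_t}{t},\qquad \rho_{t+1}=\Big(1-\frac{\theta_0}{t}\Big)\rho_t .
\end{equation}
As $0\le1-\theta_0/t\le e^{-\theta_0/t}$ for $t\ge\theta_0$, it follows that $\Ex\rho_t^2\le Ct^{-2\theta_0}$. Define polynomials $b_t=b_t(\theta)$ by $b_1\coloneqq0$ and
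\begin{equation}\label{eq:b}
b_{t+1}\coloneqq b_t+\frac{\eps_t-(1-\beta_0)x_t+\rho_t-\theta b_t}{t}.
\end{equation}

\medskip\noindent\textbf{Factorization.} Subtracting \eqref{eq:filter} at $\theta_0$ from \eqref{eq:filter} at $\theta$ gives
\[
a_t(\theta)-a_t(\theta_0)=\Big(1-\frac\theta t\Big)\big(a_{t-1}(\theta)-a_{t-1}(\theta_0)\big)+\frac{\theta-\theta_0}{t}\big(y_t-a_{t-1}(\theta_0)\big).
\]
Here $y_t-a_{t-1}(\theta_0)=\eps_t-(1-\beta_0)x_t+\rho_t$. Comparison with \eqref{eq:b} shows that
\begin{equation}\label{eq:factor}
a_{t-1}(\theta)-a_{t-1}(\theta_0)=(\theta-\theta_0)\,b_t(\theta),\qquad\text{so}\qquad \da_{t-1}(\theta_0)=b_t(\theta_0).
\end{equation}
Define four random polynomials in $\theta$:
\[
H_n\coloneqq\frac{\ip bb}{\ell},\qquad G_n\coloneqq\frac{\ip xb}{\ell},\qquad
S_n\coloneqq\frac{\ip b{u+\rho}}{\sqrt\ell},\qquad T_n\coloneqq\frac{\ip b\eps}{\sqrt\ell}.
\]
By \eqref{eq:factor}, $z_t-a_{t-1}(\theta)=u_t+\rho_t-(\theta-\theta_0)b_t(\theta)$. Hence, exactly,
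\begin{equation}\label{eq:quad}
D_n(\theta)=\ell\,(\theta-\theta_0)^2H_n(\theta)-2\sqrt\ell\,(\theta-\theta_0)S_n(\theta).
\end{equation}

\medskip\noindent\textbf{Regular sequences.} Call a sequence $p$, which may depend on $\theta$, \emph{regular} if $p_t$ is $\F_{t-1}$-measurable and $\Ex p_t^2\le C/t$. The regular sequences form a vector space that contains $\rho$. For regular $p$ and $q$,
\begin{equation}\label{eq:basic}
\begin{gathered}
\Ex|\ip pq|\le C\ell,\qquad \Ex|\ip p\rho|\le C,\qquad \Ex|\ip p1|\le C\sqrt n,\\
\Ex\ip p\eps^2=\sigma_\eps^2\,\Ex\ip pp,\qquad \Ex\ip pu^2=\sigma_u^2\,\Ex\ip pp .
\end{gathered}
\end{equation}
The first line is the Cauchy--Schwarz inequality applied term by term, together with $\sum_t t^{-1/2-\theta_0}<\infty$. The second is orthogonality of martingale differences.

\section{Proof of Main Results}

The proofs use the three lemmas of Appendix \ref{app:C}. Put $h_n\coloneqq\sqrt\ell\,(\htheta-\theta_0)$.

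\subsection{Proof of Proposition \ref{prop:1}}
Divide \eqref{eq:quad} by $\ell$. Part a) follows because $\sup|S_n|=O_p(1)$ by Lemma \ref{lem:bound} and $\sup|H_n-d|\pto0$ by Lemma \ref{lem:limit}. Part b) holds with $L_n\coloneqq\sup|\dot D_n|$, which is $O_p(\ell)$ by Lemma \ref{lem:bound}. For part c), the inequality $D_n(\htheta)\le0$ reads $h_n^2H_n(\htheta)\le2h_nS_n(\htheta)$. Therefore
\[
|h_n|\inf H_n\le2\sup|S_n| .
\]
Since $\inf H_n\pto\inf d>0$, this gives $h_n=O_p(1)$. \hfill$\square$

\subsection{Proof of Proposition \ref{prop:2}}
With probability tending to one, $\htheta$ is interior to $\Theta$, so that $\dot D_n(\htheta)=0$. By \eqref{eq:quad}, this equation is
\[
h_nH_n(\htheta)-S_n(\htheta)=\ell^{-1/2}\big(h_n\dot S_n(\htheta)-\tfrac12h_n^2\dot H_n(\htheta)\big).
\]
By Lemma \ref{lem:bound}, the right-hand side is $o_p(1)$, and replacing the argument $\htheta$ by $\theta_0$ on the left costs $o_p(1)$. Also $\ip{b(\theta_0)}\rho=O_p(1)$ by \eqref{eq:basic}, and $H_n(\theta_0)\pto\sigma_{\da}^2>0$. Thus
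\begin{equation}\label{eq:h}
h_n=\frac{\ip{b(\theta_0)}u}{\sqrt\ell\,H_n(\theta_0)}+o_p(1).
\end{equation}
The fraction equals $Z_n$ by \eqref{eq:factor}, and Lemma \ref{lem:clt} with $k_1=0$ gives its limit law. \hfill$\square$

\subsection{Proof of Proposition \ref{prop:3}}
By \eqref{eq:factor}, the error in the generated regressor is
\[
\Delta_t\coloneqq a_{t-1}(\htheta)-a_{t-1}=\ell^{-1/2}h_nb_t(\htheta)-\rho_t .
\]
Lemmas \ref{lem:bound} and \ref{lem:limit}, together with \eqref{eq:basic}, give
\begin{align*}
\ip\Delta\Delta&\le2h_n^2H_n(\htheta)+2\ip\rho\rho=O_p(1),\\
\ip\Delta\eps&=h_nT_n(\htheta)-\ip\rho\eps=O_p(1),\\
\ip x\Delta&=\sqrt\ell\,h_nG_n(\htheta)-\ip x\rho=\sqrt\ell\,\big(\sigma_{a\da}h_n+o_p(1)\big).
\end{align*}
Put $\hat x\coloneqq x+\Delta$ and $e\coloneqq\eps-\beta_0\Delta$. The regressor is $\alpha_0+\hat x_t$, and $y_t=\delta_0+\beta_0(\alpha_0+\hat x_t)+e_t$. Both $\ip{\hat x}1$ and $\ip e1$ are $O_p(\sqrt n)$, by \eqref{eq:basic}, $\Ex\ip\eps1^2=n\sigma_\eps^2$ and $\ip\Delta1^2\le n\ip\Delta\Delta$. The formula for a regression slope now yields
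\[
\hat\beta_n-\beta_0=\frac{\ip{\hat x}e-\ip{\hat x}1\ip e1/n}{\ip{\hat x}{\hat x}-\ip{\hat x}1^2/n}
=\frac{\ip x\eps-\beta_0\ip x\Delta+O_p(1)}{\ip xx+O_p(\sqrt\ell)} .
\]
The denominator is $\ell(\sigma_a^2+o_p(1))$ by Lemma \ref{lem:limit}. So $\hat\lambda_n$ is well defined with probability tending to one, and
\begin{equation}\label{eq:slope}
\sqrt\ell\,(\hat\beta_n-\beta_0)=\sigma_a^{-2}\big(\ell^{-1/2}\ip x\eps-\beta_0\sigma_{a\da}h_n\big)+o_p(1).
\end{equation}
Insert \eqref{eq:h} and apply Lemma \ref{lem:clt} with $k_1=1$ and $k_2=-\beta_0\sigma_{a\da}/\sigma_{\da}^2$. The limit of \eqref{eq:slope} is centered normal with variance
\[
\frac{\sigma_\eps^2}{\sigma_a^2}\bigg(1+\beta_0^2\,\frac{\sigma_{a\da}^2}{\sigma_a^2\sigma_{\da}^2}\,\frac{\sigma_u^2}{\sigma_\eps^2}\bigg)=\frac{2c-1}{\theta_0^2}(1+B),
\]
by \eqref{eq:d} and \eqref{eq:g}. Finally, the intercept satisfies
\[
\hat\delta_n-\delta_0=\frac{\ip e1}{n}-(\hat\beta_n-\beta_0)\Big(\alpha_0+\frac{\ip{\hat x}1}{n}\Big)=-\alpha_0(\hat\beta_n-\beta_0)+O_p(n^{-1/2}),
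\]
which gives the joint limit. \hfill$\square$

\section{Auxiliary Results}\label{app:C}

Assumptions \ref{ass:A} and \ref{ass:B} are in force.

\begin{lemma}\label{lem:bound}
The sequences $x$, $b$, $\dot b$ and $\ddot b$ are regular. For each $F_n\in\{H_n,G_n,S_n,T_n\}$,
\[
\sup|F_n|+\sup|\dot F_n|=O_p(1).
\]
\end{lemma}

\begin{lemma}\label{lem:limit}
One has $\ip xx/\ell\pto\sigma_a^2$, $\sup|H_n-d|\pto0$, and
\begin{equation}\label{eq:g}
G_n(\theta_0)\pto\sigma_{a\da}\coloneqq\frac{\sigma_a^2}{\theta_0}\,\frac{c-1}{c+\theta_0-1}.
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:clt}
Let $k_1,k_2\in\mathbb R$. If $k_1=0$, or if $\{u_t\}$ and $\{\eps_t\}$ are independent, then
\[
\ell^{-1/2}\big(k_1\ip x\eps+k_2\ip{b(\theta_0)}u\big)\dto\No\big(0,\;k_1^2\sigma_\eps^2\sigma_a^2+k_2^2\sigma_u^2\sigma_{\da}^2\big).
\]
\end{lemma}

\section{Proof of Auxiliary Results}

The following truncation is used twice. Let $v_t$ be identically distributed martingale differences for $\{\F_t\}$ with $\Ex|v_1|^s<\infty$, where $s\in\{1,2\}$. For $K>0$, write
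\begin{equation}\label{eq:trunc}
v_t=v_t'+v_t'',\qquad v_t'\coloneqq v_t1\{|v_t|\le K\}-\Ex\big[v_t1\{|v_t|\le K\}\mid\F_{t-1}\big].
\end{equation}
Both parts are martingale differences, and $|v_t'|\le2K$. Moreover, $\Ex|v_t''|^s\le2^s\Ex[|v_1|^s1\{|v_1|>K\}]$, which tends to zero as $K\to\infty$.

\subsection{Proof of Lemma \ref{lem:bound}}
Suppose that
\[
r_{t+1}=\Big(1-\frac\gamma t\Big)r_t+\frac{k\eps_t+f_t}{t},\qquad\gamma\in\Theta\cup\{c\},
\]
where $k$ is a constant, $f$ is regular, and $r_1$ is $\F_0$-measurable with $\Ex r_1^2\le C$. Then $r$ is regular. To see this, put $\eta\coloneqq\min(c,\underline\theta)-1/2>0$ and $m_t\coloneqq t\,\Ex r_t^2$. The error $\eps_t$ is orthogonal to $r_t$ and $f_t$, and $(y+z)^2\le(1+\eta/t)y^2+(1+t/\eta)z^2$ for all real $y,z$. Hence
\[
m_{t+1}\le\Big(1+\frac1t\Big)\Big(1+\frac\eta t\Big)\Big(1-\frac\gamma t\Big)^2m_t+\frac Ct .
\]
Since $2\gamma\ge1+2\eta$, the coefficient of $m_t$ is at most $1-\eta/(2t)$ for all $t$ beyond some $t_0$ that does not depend on $\gamma$. For these $t$, $m_{t+1}\le\max(m_t,2C/\eta)$. The display also bounds the finitely many earlier terms, so $m_t$ is bounded uniformly in $t$ and $\theta$.

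Apply this to $x$ in \eqref{eq:x}, then to $b$ in \eqref{eq:b}, and then to the derivatives of $b$, which obey
\[
b^{(j)}_{t+1}=(1-\theta/t)\,b_t^{(j)}-j\,b_t^{(j-1)}/t,\qquad j=1,2 .
\]
This proves the first claim. The product rule and \eqref{eq:basic} now give $\Ex|F_n^{(j)}(\theta)|\le C$ for $j=0,1,2$. The second claim follows on taking expectations in
\[
\sup|F_n^{(j)}|\le|F_n^{(j)}(\theta_0)|+\int_\Theta|F_n^{(j+1)}(\theta)|\,\textsf{d}\theta,\qquad j=0,1.\tag*{$\square$}
\]

\subsection{Proof of Lemma \ref{lem:limit}}
First, $\ell^{-1}\sum_{t\le n}\eps_t^2/t\pto\sigma_\eps^2$. Indeed, apply \eqref{eq:trunc} to $v_t=\eps_t^2-\sigma_\eps^2$. For fixed $K$, the sum $\sum_{t\le n}v_t'/t$ is bounded in $L^2$. As $K\to\infty$, $\ell^{-1}\sum_{t\le n}v_t''/t$ tends to zero in $L^1$ uniformly in $n$.

Now let $p,q,f,\tilde f$ be regular sequences and $k,\tilde k$ constants such that
\[
p_{t+1}=p_t+(k\eps_t+f_t)/t,\qquad q_{t+1}=q_t+(\tilde k\eps_t+\tilde f_t)/t .
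\]
Multiplying the two equations gives
\[
t\,p_{t+1}q_{t+1}-(t-1)p_tq_t=p_tq_t+p_t\tilde f_t+q_tf_t+(\tilde kp_t+kq_t)\eps_t+\frac{(k\eps_t+f_t)(\tilde k\eps_t+\tilde f_t)}{t}.
\]
Sum over $t\le n$. The left-hand side telescopes to $np_{n+1}q_{n+1}=O_p(1)$. The martingale term $\ip{\tilde kp+kq}{\eps}$ is $O_p(\sqrt\ell)$ by \eqref{eq:basic}. The last fraction differs from $k\tilde k\eps_t^2/t$ by at most $Ct^{-3/2}$ in $L^1$. Consequently,
\[
-\ell^{-1}\big(\ip pq+\ip p{\tilde f}+\ip qf\big)\pto k\tilde k\sigma_\eps^2 .
\]
Fix $\theta$ and take $(p,q)=(x,x)$, $(x,b)$ and $(b,b)$, using \eqref{eq:x} and \eqref{eq:b}. Terms that involve $\rho$ vanish in the limit by \eqref{eq:basic}. With $X_n\coloneqq\ip xx/\ell$, what remains is
\begin{align*}
(2c-1)X_n&\pto\theta_0^2\sigma_\eps^2,\\
(c+\theta-1)G_n(\theta)+(1-\beta_0)X_n&\pto\theta_0\sigma_\eps^2,\\
(2\theta-1)H_n(\theta)+2(1-\beta_0)G_n(\theta)&\pto\sigma_\eps^2 .
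\end{align*}
The leading coefficients are positive. Solving from the top, with $1-\beta_0=c/\theta_0$, gives $X_n\pto\sigma_a^2$ and
\[
G_n(\theta)\pto\frac{\sigma_a^2}{\theta_0}\,\frac{c-1}{c+\theta-1},\qquad
H_n(\theta)\pto\frac{\sigma_a^2}{\theta_0^2(2\theta-1)}\Big(2c-1-\frac{2c(c-1)}{c+\theta-1}\Big)=d(\theta).
\]
For uniformity, let $N\subset\Theta$ be a finite set within distance $\tau$ of every point of $\Theta$. Then
\[
\sup|H_n-d|\le\max_N|H_n-d|+\tau\sup|\dot H_n-\dot d| .
\]
The last supremum is $O_p(1)$ by Lemma \ref{lem:bound}. Let $n\to\infty$ and then $\tau\to0$. \hfill$\square$

\subsection{Proof of Lemma \ref{lem:clt}}
The martingale central limit theorem \citep[Corollary 3.1]{HH80} is used in the following form. If square-integrable martingale differences $\{\zeta_t,\I_t\}$ satisfy
\[
\frac1\ell\sum_{t=1}^n\Ex[\zeta_t^2\mid\I_{t-1}]\pto\omega^2
\qquad\text{and}\qquad
\frac1\ell\sum_{t=1}^n\Ex\big[\zeta_t^21\{\zeta_t^2>\tau\ell\}\big]\to0
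\]
for a constant $\omega^2$ and all $\tau>0$, then $\ell^{-1/2}\sum_{t\le n}\zeta_t\dto\No(0,\omega^2)$.

Take $\zeta_t\coloneqq k_1x_t\eps_t+k_2b_t(\theta_0)u_t$. In the independent case, Assumption \ref{ass:B}($c$) makes $\{u_t\}$ independent of $(\fra_0,\{\eps_t\})$. Then $\eps_t$ has mean zero and variance $\sigma_\eps^2$ given $\I_{t-1}\vee\sigma(u_t)$. In both cases, therefore, $\zeta_t$ is a martingale difference with conditional variance $k_1^2\sigma_\eps^2x_t^2+k_2^2\sigma_u^2b_t^2(\theta_0)$, and Lemma \ref{lem:limit} gives the first condition.

The expression in the second condition is at most $C\sup_t\Ex[t\zeta_t^21\{t\zeta_t^2>\tau\ell\}]$. It thus suffices to show that $\{tp_t^2v_t^2\}$ is uniformly integrable (u.i.) for $(p,v)=(x,\eps)$ and for $(p,v)=(b(\theta_0),u)$. Recall that a nonnegative sequence is u.i.\ if it can be bounded by a u.i.\ sequence plus a remainder whose $L^1$ norms are uniformly as small as desired.

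The recursions \eqref{eq:x} and \eqref{eq:b} are linear, so
\[
\sqrt t\,p_t=\xi_t+\sum_{j<t}w_{tj}\eps_j
\]
with nonrandom $w_{tj}$ and with $\xi_t$ in the linear span of $x_1$ and $\rho_1$. The terms are orthogonal and $p$ is regular, so $\Ex\xi_t^2+\sum_jw_{tj}^2\le C$. As the span is finite dimensional, the $\xi_t^2$ are dominated by a single integrable variable. Split $\eps_j$ as in \eqref{eq:trunc}. The inequality of \citet{azu67} says that a sum $M$ of martingale differences bounded by constants $c_j$ satisfies $\textsf{P}(|M|>y)\le2\exp(-y^2/(2\sum_jc_j^2))$ for $y>0$. Hence $\sum_jw_{tj}\eps_j'$ is bounded in $L^4$ for fixed $K$. As $K\to\infty$, $\sum_jw_{tj}\eps_j''$ tends to zero in $L^2$ uniformly in $t$. It follows that $W_t\coloneqq tp_t^2$ is u.i. Finally,
\[
W_tv_t^2\le Kv_t^2+W_t1\{W_t>K\}v_t^2 .
\]
The first term on the right is u.i.\ because the $v_t$ are identically distributed. The second has mean $\Ex[v_1^2]\,\Ex[W_t1\{W_t>K\}]$, because $v_t$ has constant conditional variance. This tends to zero uniformly in $t$ as $K\to\infty$. \hfill$\square$

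\end{document}
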